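# WHEN INITIAL RESIDUALS FAIL: SHARP COLLAPSE THRESHOLDS FOR LINEAR HYPERGRAPH PROPAGATION WITH LAYER-DEPENDENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Initial residuals are a standard remedy for over-smoothing. For a fixed shared-incidence hypergraph operator, any residual strength $\alpha>0$ preserves an $\alpha^2$ fraction of the input energy. We determine how much of this guarantee survives when the aggregation weights change between layers. We study linear propagation with spectral radius at most one, in the worst case over the weights. Under symmetric normalization there is a critical strength $\alpha_*$, given by a planar extremal problem, with $1/10<\alpha_*<1/9$. Above it, propagation is invertible uniformly in depth and hypergraph size. Below it, a nonconstant input can collapse exactly. At the common choice $\alpha=0.1$, twelve nodes and eight layers suffice. Under mean normalization the critical strength is $1/2$. For small $\alpha$, limiting the change between consecutive symmetric operators restores the guarantee, and the largest safe change has order $\alpha^2$. Finally, beyond a constant depth, the least possible rank of the propagation matrix on $n$ nodes has order $1+\alpha n$.

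## 1 INTRODUCTION

Hypergraph neural networks alternate between averaging node features into hyperedges and averaging them back (Feng et al., 2019). Repeating these steps pushes the features toward a low-dimensional subspace, an effect called *over-smoothing* (Oono & Suzuki, 2020; Cai & Wang, 2020). Initial residuals and identity mappings (II) counter it by adding a fraction $\alpha$ of the input at every layer (Chen et al., 2020).

Anonymous (2026) justifies this remedy for a broad class of hypergraph operators. Theorem 4.6 of that paper shows that the limiting operator-relative energy is at least $\alpha^2$ times its initial value. The proof diagonalizes one operator used at every layer. Attention and learned incidence weights violate this assumption, and the paper leaves their analysis open, suggesting slowly varying operators as a first case. We ask: *(1) For which residual strengths does a lower bound survive arbitrary changes of the weights? (2) When it fails, how slowly can the weights be changing, and how much of the input can be lost?*

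The first answer depends on the normalization. Symmetric and mean normalization give similar matrices when the weights are fixed. When the weights vary, their thresholds separate: one lies between $1/10$ and $1/9$, and the other equals $1/2$. The value $\alpha=0.1$, used in the energy experiments of Anonymous (2026), lies below both.

For the second question, changes of order $\alpha^2$ per layer already permit collapse when $\alpha$ is small. With unrestricted changes, a constant number of layers can erase all but $O(1+\alpha n)$ of the $n$ input dimensions. Both orders are optimal.

We thus contribute two exact thresholds, the sharp scale of slow variation, and the sharp order of the surviving rank. Every counterexample keeps all hypotheses of the fixed-operator theorem except that the operator is fixed.

## 2 RELATED WORK

**Guarantees for initial residuals.** Initial residuals appear in personalized PageRank propagation (Klicpera et al., 2019) and GCNII (Chen et al., 2020). Scholkemper et al. (2025) prove non-collapse for linearized networks with random channel maps. Anonymous (2026) proves the hypergraph bound described above. These analyses use one aggregation operator throughout.

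**Layer-dependent aggregation.** Wu et al. (2023) and Zhang et al. (2026) give conditions under which networks with varying operators over-smooth. Those theorems concern networks without initial residuals. We study when varying operators can cancel the residual.

**Products of positive operators.** Several earlier ideas enter our proofs. Reducing a Hilbert-space inequality to the plane is the method of scaled relative graphs (Ryu et al., 2022). The curves $\cos^k(\vartheta/k)$ in our upper bound on $\alpha_*$ describe numerical ranges of products of projections (Swartworth et al., 2023). We also use the theorem of Ballantine (1968) that every real square matrix with positive determinant is a product of symmetric positive definite matrices. Our problem concerns a discounted sum of nested products whose factors must also be entrywise nonnegative.

## 3 PROBLEM FORMULATION

Following Anonymous (2026), an operator $P=BA$ on a connected hypergraph with $n$ nodes has *shared incidence* if
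$$B_{ve}=b_vG_{ve}f_e,\qquad A_{ev}=a_eG_{ve}c_v,$$
where the scalings are positive and $G\ge0$ is positive exactly on incident pairs. Its *energy weights* are $\Pi=\operatorname{diag}(c_v/b_v)$. By Proposition 4.3 of that paper, $P$ is self-adjoint and positive semidefinite for $\langle X,Y\rangle_\pi=\operatorname{tr}(X^\top\Pi Y)$.

Let $P_0,P_1,\dots$ be such operators, each with spectral radius at most one. Fix $0<\alpha<1$ and put $r=1-\alpha$. Linear II propagation gives $X^{(L)}=S_LX^{(0)}$, where
$$S_0=I,\qquad S_{l+1}=\alpha I+rP_lS_l. \tag{1}$$
For nonnegative inputs and identity channel maps, this is also the ReLU network. Our lower bounds hold for each operator sequence separately, so they cover weights computed from the features.

**Normalizations.** Let $D$ and $\Delta$ be the diagonal matrices of row and column sums of $G$. Define
$$P^{\rm sym}(G)=D^{-1/2}G\Delta^{-1}G^\top D^{-1/2},\qquad P^{\rm mean}(G)=D^{-1}G\Delta^{-1}G^\top .$$
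These are the HGNN and random-walk operators with learned incidence weights.

A sequence has *common energy weights* if one $\Pi$ serves every layer. Symmetric normalization always has this property, with $\Pi=I$.

A sequence is *balanced* if $P_l=P^{\rm sym}(G_l)$, where the $G_l$ have unit row sums and the same connected support. Repeated hyperedges are allowed. For balanced sequences the two normalizations coincide.

**Floors and collapse.** Let $\psi$ be the Perron vector of $P$, and let $\lambda_1>\lambda_2$ be its top eigenvalues. The operator-relative energy is $\mathcal E_P(X)=\langle X,(I-P/\lambda_1)X\rangle_\pi$. It vanishes exactly on $\mathcal C_P=\{\psi c^\top\}$. With $\gamma=1-\lambda_2/\lambda_1$, the spectral theorem gives
$$\gamma\, d_\pi(X,\mathcal C_P)^2\le\mathcal E_P(X)\le d_\pi(X,\mathcal C_P)^2 .$$

We say that $S_L$ has *floor* $f>0$ if $\|S_Lx\|_\pi\ge f\|x\|_\pi$ for all $x$. Since $S_L^{-1}$ preserves rank, every $P$ with weights $\Pi$ then satisfies
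$$\mathcal E_P(X^{(L)})\ge\gamma f^2\min_{\operatorname{rank}Y\le1}\|X^{(0)}-Y\|_\pi^2 . \tag{2}$$
If all $P_l$ have Perron vector $\psi$, then $S_L^{-1}$ preserves $\mathcal C_P$, and $\mathcal E_P(X^{(L)})\ge\gamma f^2\mathcal E_P(X^{(0)})$.

We say that $S_L$ *collapses* $x$ if $x$ is positive and nonconstant while $S_Lx$ is constant. In our examples every layer has $\psi=\mathbf 1$. The output therefore has zero energy relative to every layer's operator.

**A motivating example.** Start from $x=(2,-1,-1)$ and average over the hyperedges $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ in turn. The result is $-x/8$. Each step is positive semidefinite, but together they reverse the signal. A reversed signal can cancel the next residual, provided it outweighs the residuals injected during the reversal.

## 4 MAIN RESULTS

The following quantity measures the strongest possible reversal. Proofs are in Appendix A.

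**Definition 4.1 (Reversal value).** A *chain* is a complex sequence with $y_0=1$ and $|y_{j+1}|^2\le\operatorname{Re}(y_{j+1}\overline{y_j})$. Equivalently, $y_{j+1}$ lies in the disc with diameter $[0,y_j]$. Set
$$\mu(\alpha)=\sup_{\text{chains}}\Big(-\sum_{j\ge0}r^{j+1}\operatorname{Re}y_j\Big).$$

**Proposition 4.2.** *There is a unique $\alpha_*\in(0,1)$ with $\mu(\alpha_*)=1$. We have $\mu>1$ below $\alpha_*$ and $\mu<1$ above it. Moreover,*
$$1/10<\alpha_*<1/9 .$$

This constant is the threshold whenever the energy weights are common to all layers.

**Theorem 4.3.**

*(a) If $\alpha>\alpha_*$, every sequence with common energy weights has floor $\alpha^2(1-\mu(\alpha))$ at every depth $L\ge1$.*

*(b) If $\alpha<\alpha_*$, there are $n$, $L_0$ and $x\in\mathbb R^n$ such that, for every $L\ge L_0$, some balanced sequence makes $S_L$ collapse $x$. For $\alpha=0.1$ one may take $n=12$ and $L_0=8$.*

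In part (b), the node degrees, the inner product and the collapse subspace never change. The failure therefore cannot be attributed to a moving notion of collapse.

Under mean normalization the energy weights may change, and a much larger residual is needed. Write $\operatorname{osc}(X)=\max_{u,v}\|x_u-x_v\|_2$.

**Theorem 4.4.**

*(a) If every $P_l$ is row-stochastic, then $\operatorname{osc}(S_LX)\ge(2\alpha-1)\operatorname{osc}(X)$.*

*(b) For each $\alpha<1/2$, there are a cycle with self-loops and two positive incidence weightings of it such that, under mean normalization, $S_2$ collapses some input.*

We next turn to slowly varying operators.

**Theorem 4.5.**

*(a) Suppose the energy weights are common and $\|P_{l+1}-P_l\|_\pi\le\varepsilon<\alpha^2/2$ for all $l$. Then every $S_L$ has floor $\alpha(1-2\varepsilon/\alpha^2)$.*

*(b) There are absolute constants $C,\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$, some balanced sequence on the triangle with self-loops satisfies $\|P_{l+1}-P_l\|_2\le C\alpha^2$ and collapses an input at a depth $L\le C/\alpha$.*

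At $\varepsilon=0$, part (a) returns the fixed-operator floor $\alpha$.

The examples so far cancel one input direction. Our last result shows how many directions a single, input-independent sequence can cancel. Let $J=\mathbf 1\mathbf 1^\top/n$.

**Theorem 4.6.**

*(a) If the energy weights are common, or every $P_l$ is row-stochastic, then $\operatorname{rank}S_L\ge\alpha n$.*

*(b) There are absolute constants $c_0,C,L_0>0$ such that, for all $n$, $\alpha$ and $L\ge L_0$, some balanced sequence has*
$$\operatorname{rank}S_L\le C\alpha n+6 .$$
*If $6$ divides $n$ and $\alpha n\le c_0$, one can achieve $S_L=J$, so that every input is mapped to its mean.*

Appendix B transfers the floors in Theorems 4.3 and 4.5, asymptotically in depth, to II layers with learned channel maps.

## 5 A WORKED EXAMPLE

Take the nodes $\mathbb Z_N$ with $N\ge3$, and let $\omega=e^{2\pi i/N}$. Identify $z\in\mathbb C$ with the mean-zero signal $v\mapsto\operatorname{Re}(\bar z\omega^v)$. Let $E_k$ average over the hyperedges $\{v,k-v\}$. The substitution $v\mapsto k-v$ sends $z$ to $\omega^k\bar z$. Hence $E_k$ projects $z$ orthogonally onto the line at angle $\pi k/N$.

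Set $N=12$, $\alpha=0.1$ and $x_v=2+\cos(\pi v/6)$. The constant part of $x$ is preserved, and its nonconstant part is $z_0=1$. If the $l$th layer projects onto angle $\theta_l$, then $z_l=0.1+0.9\,p_le^{i\theta_l}$, where
$$p_1=\cos\theta_1,\qquad p_{l+1}=0.1\cos\theta_{l+1}+0.9\,p_l\cos(\theta_{l+1}-\theta_l).$$

| Layer $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Operator | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ | $E_7$ | $E_9$ |
| $\theta_l$ | 15° | 30° | 45° | 60° | 75° | 105° | 135° |
| $p_l$ | 0.9659 | 0.9263 | 0.8760 | 0.8115 | 0.7314 | 0.5442 | 0.3534 |

*Table 1. Seven layers that reverse the input. Values are rounded to four decimals.*

It follows that
$$\operatorname{Re}z_7=0.1-0.9\,p_7/\sqrt2<-0.124<-1/9 . \tag{3}$$
As the eighth layer, use $tE_0+(1-t)J$ with $t=1/(9|\operatorname{Re}z_7|)<1$. Then $z_8=0.1+0.9\,t\operatorname{Re}z_7=0$, so every node outputs exactly $2$. The proof of Theorem 4.3 makes all incidence weights strictly positive.

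## 6 DISCUSSION AND FUTURE WORK

With fixed aggregation, any positive residual prevents collapse. With varying aggregation, a worst-case guarantee needs an additional condition, such as a residual above the threshold or sufficiently slow variation. Symmetric normalization lowers that threshold by a factor greater than four compared with mean normalization.

The examples have limits. They collapse the output at a chosen depth, and one more layer would reinject $\alpha X^{(0)}$. Their weights are designed, and we do not claim that training finds them. The strictly positive versions in Theorems 4.3 and 4.6 use hyperedges containing every node. We have not optimized the absolute constants or treated the critical values themselves. Natural next steps are to find the threshold for a prescribed sparse hypergraph and the leading constant in Theorem 4.6.

## APPENDIX

Section A gives three preliminary lemmas and then proves the results of Section 4 in order. Section B treats learned channel maps.

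## A PROOFS OF THE MAIN RESULTS

A *partition average* replaces a signal by its mean on each cell of a partition of the nodes. A *mixture* is a convex combination of partition averages. Both $I$ and $J$ are mixtures, and so are direct sums of mixtures.

**Lemma A.1.** *If $Q_0,\dots,Q_{L-1}$ are mixtures and $0\le t_l<1$, then the operators $t_lQ_l+(1-t_l)J$ form a balanced sequence.*

*Proof.* Suppose $Q$ gives weight $w_i>0$ to the $i$th partition. Let $G$ have a column $w_i\mathbf 1_C$ for each cell $C$ of that partition. Then $G$ has unit row sums and $Q=G\Delta^{-1}G^\top$.

Put $M=\sqrt t\,I+(1-\sqrt t)J$. The matrix $MG$ is strictly positive and has the same row and column sums as $G$. Its operator is $MQM=tQ+(1-t)J$. Splitting a column into two equal halves does not change the operator, so all layers can be given the same number of columns. ∎

Let $\mathcal K$ be the convex cone of symmetric positive definite $2\times2$ matrices with $\lambda_{\max}\le3\lambda_{\min}$. On three nodes, the plane of Section 5 is the whole mean-zero subspace.

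**Lemma A.2.** *If $M\in\mathcal K$ and $\operatorname{tr}M\le1$, then $M$ and $I-M$ are restrictions to this plane of mixtures on three nodes. If $M$ is interior to $\mathcal K$ and $\operatorname{tr}M<1$, the mixture for $I-M$ comes from positive weights on the triangle with self-loops.*

*Proof.* Let $u_0,u_1,u_2$ be unit vectors on lines at mutual angles of 60°. Every symmetric $M$ satisfies
$$M=\sum_ka_ku_ku_k^\top,\qquad a_k=\tfrac43u_k^\top Mu_k-\tfrac13\operatorname{tr}M,$$
as one checks on the basis $u_ku_k^\top$. Here $\sum_k a_k=\operatorname{tr}M$ and $a_k\ge\lambda_{\min}-\lambda_{\max}/3$.

Using the projections $E_k$ realizes $M$ as $\sum a_kE_k+(1-\operatorname{tr}M)J$. Using the projections $I-E_k$ gives coefficients $a_k'$ and realizes $I-M$ as $\sum a_k'E_k+(1-\operatorname{tr}M)I$. In the interior case all these coefficients are positive. ∎

**Lemma A.3.** *If the $P_l$ are self-adjoint for one inner product and $0\preceq P_l\preceq I$, then $\|S_L\|\le1$, and $\langle x,S_Lx\rangle\ge-\alpha\mu(\alpha)/r$ for every unit vector $x$.*

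*Proof.* The norm bound follows from (1) by induction. Put $Y_0=x$ and $Y_j=P_{L-j}Y_{j-1}$ for $1\le j\le L$. Put $Y_j=Y_L$ for $j>L$. Expanding (1) and using $r^L=\alpha\sum_{j\ge L}r^j$ gives
$$\langle x,S_Lx\rangle=\alpha\sum_{j\ge0}r^j\langle Y_j,x\rangle . \tag{4}$$

Define $y_j=\langle Y_j,x\rangle+i\|Y_j-\langle Y_j,x\rangle x\|$. By Cauchy–Schwarz and $P_l^2\preceq P_l$,
$$\operatorname{Re}(y_{j+1}\overline{y_j})\ge\langle Y_{j+1},Y_j\rangle\ge\|Y_{j+1}\|^2=|y_{j+1}|^2 .$$
Thus $(y_j)$ is a chain, and (4) gives the claim. ∎

### Proof of Proposition 4.2

*The value at $1/10$.* Lemma A.3 and (3) give $\mu(1/10)\ge9\cdot0.124>1$.

*The value at $1/9$.* Let $\vartheta\in[0,\pi]$ be the angle between $y$ and $-1$. Define
$$V(y)=|y|\cos^3(\vartheta/3),\qquad U(y)=|y|\cos^4(\vartheta/4),$$
with $V(0)=U(0)=0$.

Suppose $y'\ne0$ follows $y$ in a chain, and let $\delta<\pi/2$ be the angle between them. Then $|y'|\le|y|\cos\delta$ and $\vartheta\le\delta+\vartheta'$. Concavity of $\log\cos$ gives
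$$V(y')\le|y|\cos\delta\,\cos^3(\vartheta'/3)\le|y|\cos^4\frac{\delta+\vartheta'}4\le U(y). \tag{5}$$
The bound $V(y')\le U(y)$ also holds when $y'=0$.

With $c=\cos(\vartheta/6)\in[\sqrt3/2,1]$, the multiple-angle formulas give
$$\begin{aligned}36\Big(\cos^3\tfrac\vartheta3-\tfrac19\cos\vartheta-\tfrac89\cos^4\tfrac\vartheta4\Big)&=27\cos\tfrac\vartheta3+\cos\vartheta-16\cos\tfrac\vartheta2-12\\&=8(1-c)^2(4c^4+8c^3+6c^2-4c-5).\end{aligned}$$
The last factor is at least $\frac94+5+\frac92-4-5>0$. Together with (5), this shows that for $\alpha=1/9$,
$$-\alpha\operatorname{Re}y_j\le V(y_j)-rV(y_{j+1}).$$
Multiply by $r^j$ and sum over $j\ge1$. Since $V(y_1)\le U(1)=1/4$, adding the term $j=0$ gives
$$-\alpha\sum_{j\ge0}r^j\operatorname{Re}y_j\le-\alpha+r/4=1/9 .$$
Hence $\mu(1/9)\le8/9$.

*Uniqueness.* Chains satisfy $|y_j|\le1$, so $\mu$ is locally Lipschitz. It therefore equals $1$ somewhere in $(1/10,1/9)$. If $(y_j)$ is a chain and $0<t\le1$, then $(t^jy_j)$ is also a chain. Thus $\mu(\alpha)/(1-\alpha)$ is nonincreasing in $\alpha$. In particular, $\mu(\alpha)\ge1$ implies $\mu(\alpha')>1$ for all $\alpha'<\alpha$. The remaining claims follow. ∎

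### Proof of Theorem 4.3

*(a)* Let $\|x\|_\pi=1$ and $z=S_{L-1}x$. Write
$$S_Lx=(\alpha x+rz/2)+r(P_{L-1}-I/2)z .$$
Put $a=\|\alpha x+rz/2\|_\pi$ and $b=r\|z\|_\pi/2$. Then $\|S_Lx\|_\pi\ge a-b$ and $a+b\le1$. By Lemma A.3,
$$a^2-b^2=\alpha^2+\alpha r\langle x,z\rangle_\pi\ge\alpha^2(1-\mu(\alpha))>0 .$$
Therefore $a-b\ge a^2-b^2\ge\alpha^2(1-\mu(\alpha))$.

*(b)* Choose a chain whose value in Definition 4.1 exceeds $1$. Freezing it after a sufficiently large index $\ell$ preserves this property.

For $j<\ell$, the chain condition gives $y_{j+1}=t_jR_jy_j$ with $t_j\in[0,1]$, where $R_j$ is the orthogonal projection onto a line containing $0$ and $y_{j+1}$. Run (1) in the plane on the input $z_0=1$, using the layers $t_{\ell-1}R_{\ell-1},\dots,t_0R_0$ in that order. By (4), the output satisfies
$$\operatorname{Re}z<-\alpha/r . \tag{6}$$

This inequality is strict. We may therefore perturb the layers so that every $t_j<1$ and every line has an angle in $(\pi/N)\mathbb Z$, for some $N\ge3$. Each layer is then the restriction of an operator $tE_k+(1-t)J$ from Section 5. Since $E_0$ fixes $z_0$, we may also prepend any prescribed number of layers $tE_0+(1-t)J$ and keep (6), by taking $t<1$ close enough to $1$.

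Finish with $tE_0+(1-t)J$, where $t=\alpha/(r|\operatorname{Re}z|)<1$. The planar component becomes $\alpha+rt\operatorname{Re}z=0$. Thus $x_v=2+\cos(2\pi v/N)$ is mapped to $2\cdot\mathbf 1$. The sequence is balanced by Lemma A.1. For $\alpha=0.1$, (3) supplies (6) with $N=12$ and $\ell=7$. ∎

### Proof of Theorem 4.4

*(a)* Row-stochastic matrices do not increase the seminorm $\operatorname{osc}$. Apply the reverse triangle inequality to $S_LX=\alpha X+rP_{L-1}S_{L-1}X$.

*(b)* Take the cycle on $0,\dots,k$ with self-loops, where $k\ge2$ is even. For $\eta>0$, define two weightings.

- In $G_0$, the loops at $1,\dots,k$ have weight $1$. The edge $\{k,0\}$ has weight $\eta$ at $k$ and $\eta^2$ at $0$. All other incidences have weight $\eta^3$.
- In $G_1$, the loop at $0$ has weight $1$. For $1\le j\le k$, the edge $\{j-1,j\}$ has weight $\eta^{2j-1}$ at $j-1$ and $\eta^{2j}$ at $j$. All other incidences have weight $\eta^{2k+1}$.

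As $\eta\to0$, the operator $P^{\rm mean}(G_0)$ copies $x_k$ to node $0$ and fixes the other entries. The operator $P^{\rm mean}(G_1)$ copies $x_{j-1}$ to each node $j\ge1$ and fixes $x_0$. In the limit,
$$\begin{aligned}(S_2x)_0&=\alpha(1+r)x_0+r^2x_k,\\(S_2x)_1&=\alpha x_1+\alpha rx_0+r^2x_k,\\(S_2x)_j&=\alpha x_j+rx_{j-1}\qquad(j\ge2).\end{aligned}$$

Three permutations contribute to the determinant: the identity, one $k$-cycle and one $(k+1)$-cycle. They give
$$\det S_2=\alpha\big((1+r)\alpha^k-r^{k+1}\big).$$
Since $\alpha<r$, this is negative for large $k$. Fix such a $k$. The determinant remains negative for small positive $\eta$.

When the two weightings are equal, $S_2$ has eigenvalues $\alpha+\alpha r\lambda+r^2\lambda^2>0$, where $\lambda\ge0$ ranges over the spectrum of the common operator. Pairs of positive weightings form a connected set, so some pair has $\det S_2=0$. A nonzero kernel vector is nonconstant because $S_2\mathbf 1=\mathbf 1$. Adding a large constant makes it positive. ∎

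### Proof of Theorem 4.5

*(a)* Put $P=P_{L-1}$, and let $T_l=g_l(P)$ solve (1) with every operator equal to $P$. By induction, $g_l(\lambda)\ge\alpha/(1-r\lambda)\ge\alpha$ on $[0,1]$. Subtracting the two recursions gives
$$S_L-T_L=\sum_{j=1}^{L-1}r^{j+1}P^j(P_{L-1-j}-P)S_{L-1-j}.$$

For $j\ge1$ and $\lambda\in[0,1]$, we have
$$(1-r\lambda)\lambda^j\le\alpha+(1-\lambda)\lambda^j\le\alpha+1/j.$$
Hence $\|T_L^{-1}P^j\|_\pi\le(\alpha+1/j)/\alpha$. Also $\|P_{L-1-j}-P\|_\pi\le j\varepsilon$. It follows that
$$\|T_L^{-1}S_L-I\|_\pi\le\frac\varepsilon\alpha\sum_{j\ge1}r^{j+1}(\alpha j+1)\le\frac{2\varepsilon}{\alpha^2}.$$
Since $T_L$ has floor $\alpha$, the claim follows.

*(b) A continuous trajectory.* Consider the planar equation
$$\dot z=1-z-\Gamma(t)z,\qquad z(0)=1, \tag{7}$$
where $\Gamma(t)$ is a real symmetric matrix.

First prescribe $z(t)=e^{K(-1+i/4)t}$ for $0\le t\le4\pi/K$. Write $p+iq=1/z-1+K-iK/4$. Equation (7) holds if $\Gamma$ has matrix $\begin{pmatrix}p&q\\q&p\end{pmatrix}$ in the orthonormal frame $(z,iz)/|z|$. Since $|1/z|\le e^{4\pi}$, a large fixed $K$ gives $|q|\le p/3$. The eigenvalues $p\pm q$ are then positive and have ratio at most $2$.

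This phase ends at $z=-e^{-4\pi}$. Continue with $\Gamma=I$. The solution of $\dot z=1-2z$ reaches $0$ at a finite time $T$. Throughout, $\Gamma$ stays in a compact subset of the interior of $\mathcal K$.

*Robustness.* For $b\in\mathbb R^2$, add $\begin{pmatrix}b_1&b_2\\b_2&0\end{pmatrix}$ to $\Gamma$ on $[0,\eta]$. Let $\Phi(b)$ be the resulting value of $z(T)$. Then $\Phi(0)=0$, and variation of constants gives
$$D\Phi(0)=-\eta F+O(\eta^2),$$
where $F$ is the invertible fundamental matrix of $\dot z=-(I+\Gamma)z$ over $[0,T]$. Fix $\eta$ small enough that $D\Phi(0)$ is invertible.

Choose a small closed disc about $0$ such that $\Phi$ has nonzero winding number on its boundary and all perturbed matrices lie in a compact convex subset of the interior of $\mathcal K$. Every continuous map sufficiently close to $\Phi$ on this disc has a zero.

Extend the perturbed matrices constantly beyond $[0,T]$ and mollify them in time. This yields functions $\Gamma_b(t)$ with values in the same convex set, Lipschitz in $t$ uniformly in $b$. By Grönwall's inequality, a sufficiently narrow fixed mollifier changes the endpoint map by as little as we wish.

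*Discretization.* Put $L=\lfloor T/\alpha\rfloor$. For small $\alpha$, Lemma A.2 provides balanced operators on the triangle with self-loops that act on the plane as $I-\alpha\Gamma_b(l\alpha)$. Consecutive operators differ by $O(\alpha^2)$. The recursion (1) becomes
$$z_{l+1}=z_l+\alpha\big(1-z_l-\Gamma_b(l\alpha)z_l\big)+O(\alpha^2).$$
This is Euler's scheme for the mollified equation, so its endpoint converges uniformly in $b$ as $\alpha\to0$. For every sufficiently small $\alpha$, some $b$ therefore gives $z_L=0$. Adding a constant to the input makes it positive. ∎

### Proof of Theorem 4.6

*(a)* The matrix $S_L-\alpha I$ is entrywise nonnegative, so $\operatorname{tr}S_L\ge\alpha n$. Under either hypothesis, all eigenvalues of $S_L$ have modulus at most one. Its trace is therefore at most its number of nonzero eigenvalues, counted with multiplicity, which is at most its rank.

*(b)* We first cancel all variation within triples of nodes, and then cancel the variation between triples at the same depth. Write $J_3$ for the average on three nodes.

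*Step 1: a reset on three nodes.* We construct $\rho\in[3/4,1)$ and mixtures $Q_1,\dots,Q_\tau$ such that the successive updates $W\mapsto I+\rho Q_jW$ on the mean-zero plane send every $W$ to $0$. By Lemma A.2, any $M\in\mathcal K$ with $\operatorname{tr}M\le1/2$ is available as $\rho Q_j$.

Begin with $Q_1=J_3$, which gives $W=I$. Repeating $Q_j=I$ then gives $W=wI$. We can make $w$ arbitrarily large by using enough steps and taking $\rho$ close to $1$.

By Ballantine's theorem, $-\operatorname{diag}(1,2)$ is a product of positive definite matrices. Replace each factor by copies of a high root, and rescale. This gives a fixed list of matrices in $\mathcal K$, each of trace at most $1/2$, with product $-\beta\operatorname{diag}(1,2)$ for some $\beta>0$. Their updates send $wI$ to $-\beta wY$, where $Y\to\operatorname{diag}(1,2)$ as $w\to\infty$.

Next use
$$M=\frac14\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad s=\frac{Y_{21}-Y_{12}}{Y_{22}-Y_{11}} .$$
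Here $s\to0$, and $MY$ is symmetric. The new state is $-V$, where $V=\beta wMY-I$ is symmetric and $V/w\to\frac\beta4\operatorname{diag}(1,2)$. For large $w$, both $M$ and $V^{-1}$ lie in $\mathcal K$ and have trace at most $1/2$. A final update with $V^{-1}$ gives $0$.

Fix these choices, and define the absolute constants
$$\kappa=\rho^{-\tau}\sum_{j<\tau}\rho^j,\qquad K=4(1+\kappa),\qquad c_0=\min\Big\{\frac1{16K},\frac1{40},1-\rho\Big\},\qquad L_0=\tau+4 .$$

*Step 2: the available operators.* Suppose $n=3m$ with $m$ even and $\alpha n\le c_0$. Then $\rho<r$. Arrange the nodes as $[m]\times[3]$.

In the last $L_0$ layers we use operators $tQ+(1-t)J$, where $t=\rho/r$ and $Q$ is a mixture. On mean-zero signals, $W=S_l/\alpha$ then evolves by $W\mapsto I+\rho QW$. In any earlier layers we use $t'I+(1-t')J$, with $t'<1$ close enough to $1$ that they leave $W=w_0I$ with $\alpha w_0\ge2/3$.

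Let $\mathcal U=\mathbf 1_m^\perp\otimes\mathbb R^3$ and $q=(1,-1,-1)^\top$. The following mixtures preserve $\mathcal U$ and act there as $I\otimes N$ for a $3\times3$ matrix $N$.

- The global average gives $N=0$.
- The average $E$ over each triple gives $N=J_3$.
- Keeping the nodes $(j,1)$ as singletons and averaging all other nodes together gives $N=e_1e_1^\top$.
- Take a uniformly random $\sigma\in\{\pm1\}^m$ with zero sum, and split the nodes by the sign of $\sigma\otimes q$. This partition average is $J+(\sigma\otimes q)(\sigma\otimes q)^\top/n$. On $\mathbf 1_m^\perp$ we have $\mathbb E\,\sigma\sigma^\top=\frac m{m-1}I$, so the mixture gives $N=qq^\top/(3(m-1))$.

These operators are symmetric, so they also preserve $\mathcal U^\perp$.

*Step 3: cancellation between triples.* Put $a=\frac1{2K}+12\alpha$ and $b=\frac14-7\alpha$. Then $a,b>0$ and $a+b\le1/2$. Apply four layers for which $\rho Q$ acts on $\mathcal U$ through
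$$N_1=\frac{a\,e_1e_1^\top+bJ_3}{\alpha w_0},\qquad N_2=\tfrac12J_3,\qquad N_3=12\alpha K\,qq^\top,\qquad N_4=\tfrac12e_1e_1^\top .$$
Each $N_j/\rho$ is a convex combination of the matrices in Step 2. For $N_3$, this uses $16K\alpha n\le1$. The resulting state on $\mathcal U$ is
$$W=I+N_4+N_4N_3+N_4N_3N_2+w_0N_4N_3N_2N_1 .$$
Since $q=2e_1-\mathbf 1$, multiplying on the left by $\mathbf 1^\top$ gives
$$\mathbf 1^\top W=\mathbf 1^\top+\tfrac12e_1^\top+6\alpha Kq^\top-\alpha K\mathbf 1^\top-K(ae_1^\top+b\mathbf 1^\top)=-\kappa\mathbf 1^\top .$$
Thus $EW=-\kappa E$ on $\mathcal U$. The identity holds on all mean-zero signals, because both sides vanish on the mean-zero part of $\mathcal U^\perp$.

Now run the reset of Step 1 in every triple. Its operators commute with $E$. Its first step erases $(I-E)W$ and replaces it by $I-E$, so the reset ends with $(I-E)W=0$. Each step also sends $EW$ to $E+\rho EW$, so it ends with
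$$EW=\Big(\sum_{j<\tau}\rho^j-\rho^\tau\kappa\Big)E=0 .$$
Hence $S_L$ kills every mean-zero signal. It fixes $\mathbf 1$, so $S_L=J$. The sequence is balanced by Lemma A.1.

*Step 4: arbitrary $n$.* Take $C=6/c_0$. If $c_0/\alpha<6$, the claimed bound exceeds $n$.

Otherwise, let $n_0\ge c_0/(2\alpha)$ be the largest multiple of $6$ not exceeding $c_0/\alpha$. Split the nodes into groups of size $n_0$, at most one smaller group whose size is a multiple of $6$, and at most five singletons. Take direct sums of the mixtures constructed for the groups, with the identity on singletons, and mix them with the global $J$ as in Step 2.

Signals with mean zero on every group evolve exactly as before and are killed. The rank is therefore at most the number of groups, which is at most $2\alpha n/c_0+6$. ∎

## B LEARNED CHANNEL MAPS

With varying aggregation, the full II layer of Anonymous (2026) reads
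$$Z^{(l)}=\phi_E(A_lX^{(l)}M_{E,l}),\qquad X^{(l+1)}=\phi_V\big((rB_lZ^{(l)}+\alpha X^{(0)})M_{V,l}\big).$$
With bounded learned weights, its identity-mapping schedule gives $M_{E,l},M_{V,l}\to I$.

**Proposition B.1.** *Assume common energy weights, $M_{E,l},M_{V,l}\to I$, and 1-Lipschitz row activations. Assume also that the activations are identities, or that $X^{(0)}\ge0$ and they fix nonnegative vectors. Then $\|X^{(L)}-S_LX^{(0)}\|_\pi\to0$.*

*Proof.* We follow the comparison argument for Theorem 4.6 of Anonymous (2026). Give the hyperedges at layer $l$ the weights $f_e/a_e$ of that layer. Then $A_l$ and $B_l$ are adjoint contractions. The activations fix the linear trajectory $S_lX^{(0)}$ and its hyperedge features, and $\|S_l\|_\pi\le1$.

Let $e_l=\|X^{(l)}-S_lX^{(0)}\|_\pi$ and $\delta_l=\max_{s\in\{E,V\}}\|M_{s,l}-I\|_2$. The Lipschitz bounds at the two stages give
$$e_{l+1}\le r(1+\delta_l)^2e_l+\delta_l(2+\delta_l)\|X^{(0)}\|_\pi .$$
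Since $r<1$ and $\delta_l\to0$, we obtain $e_l\to0$. ∎

Under these assumptions, the floors of Theorems 4.3(a) and 4.5(a) yield (2) with its left side replaced by $\liminf_{L\to\infty}\mathcal E_P(X^{(L)})$.
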